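# Optimal Transport-based Coverage Control: A Short Proof of the Hessian Criterion for Lyapunov Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal transport-based coverage control (OTCC) of Inoue, Ito, and Yoshida, each robot approaches the centroid of its Laguerre region while a set of weights balances the masses of the regions. Their main theorem says that an equilibrium is Lyapunov stable if the Hessian of the Kantorovich dual cost in the positions is positive definite. We give a short direct proof. The position gain is positive, and, as in the original argument, we assume that the target density is regular enough for Reynolds' transport formula. Our Lyapunov function weights each position error by the current mass of its region, and a difference of two squares gives the sign of its derivative. We also correct a misprinted index in the original Hessian and show by example that the correction is necessary.

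## I. Introduction

Coverage control aims to spread a team of robots according to a prescribed density. In the standard method of Cortés et al. [1], each robot moves toward the centroid of its Voronoi region. Weighted regions allow the workload to be balanced as well [2, 3]. Inoue, Ito, and Yoshida [4] obtained a simultaneous update of positions and weights from Kantorovich duality and named it the *optimal transport-based coverage control (OTCC)*.

Their main result [4, Theorem 1] is a Hessian criterion for Lyapunov stability, and theirs is the only proof of it that we know. That proof computes two Hessians of the dual cost, deduces convexity and concavity, obtains a saddle point from Taylor's formula, and invokes a stability result for saddle-point dynamics [5]. The last step needs an additional argument, because [5] treats the plain gradient flow, whereas the OTCC divides each position gradient by a state-dependent mass.

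In this note, we replace all these steps with one computation. The idea is to put the moving masses into the Lyapunov function, and it has several antecedents. The unweighted squared distance is the classical Lyapunov function for saddle-point dynamics [5, 6]. Integration along a segment and the cancellation of mixed derivatives are standard in monotonicity arguments [7, 8]. The mass-weighted inner product is used to interpret Lloyd's algorithm in [9, Section 3.1], and state-dependent metrics for primal-dual flows are studied under geodesic convexity in [10]. Our contributions are the following:

- The criterion is proved for the actual OTCC dynamics from the transport formula (Assumption 1) and Lyapunov's direct method, with no theory of convex-concave functions or saddle points.
- Under the same assumption, the explicit one-dimensional condition of [4] is extended to every dimension.
- Two examples show that the criterion fails with the matrix as printed in [4], and also with zero position gain.

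*Notation:* The Euclidean norm is $\|\cdot\|$, and $I$ is an identity matrix. Surface measure on a hyperplane is $\mathrm ds$, which is counting measure when $d=1$. Numbered items of [4] refer to its arXiv version.

## II. Review of the Control Method

Let $\rho$ be a continuous probability density on $\mathbb R^d$ with finite second moment. Robot $i\in\{1,\dots,n\}$ has position $x_i\in\mathbb R^d$ and weight $\phi_i\in\mathbb R$, and the state is $z=(x,\phi)$. Put

$$
c_i(y)=\tfrac12\|x_i-y\|^2-\phi_i,\qquad
\mathcal V_i=\{y\in\mathbb R^d\mid c_i(y)\le c_j(y)\ \text{for all } j\}.
$$

The *Laguerre region* $\mathcal V_i$ has mass and centroid

$$
a_i=\int_{\mathcal V_i}\rho\,\mathrm dy,\qquad b_i=\frac1{a_i}\int_{\mathcal V_i}y\,\rho\,\mathrm dy .
$$

For $i\ne j$, let $\mu_{ij}$ be the nonnegative measure $\rho(s)\,\mathrm ds/\|x_i-x_j\|$ on $\mathcal V_i\cap\mathcal V_j$. All these objects depend on $z$.

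**Definition 1** ([4]). The OTCC with gains $k,k'$ is the system

$$
\dot x_i=-k\,(x_i-b_i),\qquad \dot\phi_i=k'\Big(\frac1n-a_i\Big). \tag{1}
$$

As in [4], an *equilibrium* is a state $z^*=(x^*,\phi^*)$ with pairwise distinct positions at which $x_i=b_i$ and $a_i=1/n$ for all $i$.

Suppose that the state moves along a line segment with parameter $\tau$. The face $\mathcal V_i\cap\mathcal V_j$ lies in $\{c_i=c_j\}$, so its normal velocity out of $\mathcal V_i$ is $-\partial_\tau(c_i-c_j)/\|x_i-x_j\|$. For functions $f_i$ that are affine in $y$ and $C^1$ in $\tau$, Reynolds' transport formula therefore reads

$$
\frac{\mathrm d}{\mathrm d\tau}\sum_i\int_{\mathcal V_i}f_i\,\rho\,\mathrm dy
=\sum_i\int_{\mathcal V_i}(\partial_\tau f_i)\,\rho\,\mathrm dy
-\sum_{i<j}\int (f_i-f_j)\,\partial_\tau(c_i-c_j)\,\mathrm d\mu_{ij}. \tag{2}
$$

The analysis in [4] uses this formula without listing regularity conditions. We make them explicit.

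**Assumption 1.** Near $z^*$, the functions $a_i,b_i$ are $C^1$, the moments of $\mu_{ij}$ of order at most two are finite and continuous in $z$, and (2) holds.

**Remark 1.** This assumption concerns only the tails of $\rho$. For $d=1$ it always holds, by the fundamental theorem of calculus. In any dimension it holds if $\rho(y)\le C(1+\|y\|)^{-\alpha}$ for some $\alpha>d+1$, which covers compactly supported densities and the Gaussian mixtures of [4].

To see this, note that near $z^*$ the positions are distinct and every region has nonempty interior. Under these conditions, the required differentiability, continuity, and formula (2) are standard for smooth compactly supported densities [9, Lemmas 1.1 and 1.2 and Section 2.3]. Fix $\beta\in(d+1,\alpha)$. Cutting off and mollifying $\rho$ gives such densities $\rho_m$ with $\sup_y(1+\|y\|)^\beta|\rho_m-\rho|\to0$. Now $(1+\|y\|)^{1-\beta}$ is integrable on $\mathbb R^d$, and $(1+\|y\|)^{2-\beta}$ has uniformly bounded integrals over hyperplanes. Hence the region moments of order at most one and the face moments of order at most two converge uniformly in $z$. By (2), so do the derivatives of these region moments, and all three properties pass to the limit.

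## III. Stability Analysis

Fix an equilibrium $z^*$. Let $H(z)$ be the symmetric $nd\times nd$ matrix with blocks

$$
H_{ij}=\int(x_i-s)(x_j-s)^\top\mathrm d\mu_{ij}\quad(j\ne i),\qquad
H_{ii}=a_iI-\sum_{\ell\ne i}\int(x_i-s)(x_i-s)^\top\mathrm d\mu_{i\ell}. \tag{3}
$$

Equivalently, for $v=(v_1,\dots,v_n)\in\mathbb R^{nd}$,

$$
v^\top Hv=\sum_i a_i\|v_i\|^2-\sum_{i<j}\int(p_i-p_j)^2\,\mathrm d\mu_{ij},
\qquad p_i(y):=v_i^\top(x_i-y). \tag{4}
$$

**Theorem 1.** *Let $k,k'>0$ and let Assumption 1 hold. If $H(z^*)$ is positive definite, then $z^*$ is a Lyapunov stable equilibrium of (1).*

The hypothesis in [4], that $H(x,\phi^*)$ is positive definite for all $x$ near $x^*$, contains ours as the case $x=x^*$.

*Proof.* Write $v=x-x^*$ and $\psi=\phi-\phi^*$, and define

$$
L(z)=\frac1{2k}\sum_i a_i(z)\,\|v_i\|^2+\frac1{2k'}\|\psi\|^2 .
$$

The derivative $\dot a_i$ of $a_i$ along (1) is continuous in $z$ and vanishes at $z^*$. Hence there are $\lambda>0$ and a closed ball $B$ centered at $z^*$ on which

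$$
H\succeq\lambda I,\qquad a_i\ge\frac1{2n},\qquad \dot a_i\le k\lambda .
$$

Fix $z\in B$, and thereby $v$ and $\psi$. For $0\le\tau\le1$, set

$$
D(\tau)=\sum_i\int_{\mathcal V_i}(p_i+\psi_i)\,\rho\,\mathrm dy
=\sum_i a_i\big[v_i^\top(x_i-b_i)+\psi_i\big],
$$

where $x_i,\mathcal V_i,a_i,b_i,p_i$ are taken at the state $z^*+\tau(v,\psi)$. Along this segment, $\partial_\tau p_i=\|v_i\|^2$ and $\partial_\tau c_i=p_i-\psi_i$. With $f_i=p_i+\psi_i$, the boundary integrand in (2) is thus a difference of squares:

$$
D'(\tau)=\sum_i a_i\|v_i\|^2-\sum_{i<j}\int\big[(p_i-p_j)^2-(\psi_i-\psi_j)^2\big]\mathrm d\mu_{ij}
\ \ge\ v^\top Hv\ \ge\ \lambda\|v\|^2 . \tag{5}
$$

The equilibrium conditions give $D(0)=\frac1n\sum_i\psi_i$. Differentiating $L$ along (1), we therefore obtain at $z$

$$
\dot L=\frac1{2k}\sum_i\dot a_i\|v_i\|^2-\big[D(1)-D(0)\big]\ \le\ -\frac\lambda2\|v\|^2 . \tag{6}
$$

On $B$, the $C^1$ function $L$ vanishes at $z^*$, is positive elsewhere, and does not increase along solutions. By Lyapunov's direct method [11, Theorem 4.1], $z^*$ is stable. ∎

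**Remark 2** (The matrix $H$). The dual cost in [4] is $F=\int\min_i c_i\,\rho\,\mathrm dy+\frac1n\sum_i\phi_i$. Differentiation under the integral gives $\nabla_{x_i}F=\int_{\mathcal V_i}(x_i-y)\rho\,\mathrm dy$. Applying (2) in the direction $(v,0)$ with $f_i=w_i^\top(x_i-y)$ then gives $w^\top(\nabla_x^2F)v=w^\top Hv$. Thus $H=\nabla_x^2F$, in agreement with [9, Proposition 1.1].

In [4, Eq. (35)], the last factor in $H_{ii}$ is printed as $(x_\ell-s)^\top$. This is a misprint: the proof there uses $H$ only as $\nabla_x^2F$, and the one-dimensional formula [4, Eq. (43)] has the diagonal form of (3). Section IV shows that the theorem is false with the printed index.

**Remark 3** (Two by-products). First, the positions converge. For a solution starting near $z^*$, (6) gives $\int_0^\infty\|v\|^2\,\mathrm dt<\infty$. Since $v$ and $\dot v$ are bounded, $x(t)\to x^*$.

Second, stability persists when $k>0$ and $k'=0$, a case that the notation of [4] admits. Then $\psi$ is constant. Let $L_0$ be the first term of $L$. Using (5), $a_i\le1$, and $\sum_i(a_i-1/n)^2\le1$, we have on $B$

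$$
\dot L_0\le-\frac\lambda2\|v\|^2+\sum_i\psi_i\Big(a_i-\frac1n\Big)\le-k\lambda L_0+\|\psi\| .
$$

Hence $L_0(t)\le\max\{L_0(0),\|\psi\|/(k\lambda)\}$ while the solution stays in $B$. This bound tends to zero as $z(0)\to z^*$, which proves stability.

The quadratic form (4) also yields a condition that can be checked robot by robot.

**Theorem 2.** *Let $k,k'>0$ and let Assumption 1 hold. The equilibrium $z^*$ is Lyapunov stable if, at $z^*$,*

$$
2n\sum_{j\ne i}\int\|x_i-s\|^2\,\mathrm d\mu_{ij}<1\qquad\text{for every } i. \tag{7}
$$

*Proof.* Insert $a_i=1/n$ and $(p_i-p_j)^2\le2\|v_i\|^2\|x_i-s\|^2+2\|v_j\|^2\|x_j-s\|^2$ into (4). By (7), $H(z^*)$ is positive definite, so Theorem 1 applies. ∎

For $d=1$, write $x_{ij}=x_i-x_j$ and $\phi_{ij}=\phi_i-\phi_j$. Adjacent regions meet at $s_{ij}=(x_i+x_j)/2-\phi_{ij}/x_{ij}$, so the left side of (7) is at most

$$
2n\sum_{j\text{ adjacent to }i}\left|\frac{x_{ij}}2+\frac{\phi_{ij}}{x_{ij}}\right|\left(\frac12+\frac{|\phi_{ij}|}{x_{ij}^2}\right)\rho(s_{ij}).
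$$

This is the function $h_i$ of [4, Theorem 2], once the extra factors $1/2$ in the definitions of $x_{ij}$, $x_{ij}^+$, and $\phi_{ij}$ there are dropped, as the formula for the boundary point in that paper requires.

## IV. Examples

Both examples have two robots and satisfy Assumption 1 by Remark 1. We write $\delta=\phi_1-\phi_2$.

We first show that the index must be corrected. Take $d=1$ and $\rho(y)=\frac32(1+|y|)^{-4}$. Then $x^*=(-\frac12,\frac12)$, $\phi^*=0$ is an equilibrium, and there

$$
H=\frac18\begin{pmatrix}1&-3\\-3&1\end{pmatrix},\qquad
H_{\text{printed}}=\frac18\begin{pmatrix}7&-3\\-3&7\end{pmatrix}.
$$

The printed matrix is positive definite at $z^*$, and hence nearby, whereas $H$ is indefinite.

Put $\xi=(x_1+x_2)/2$. The regions meet at $s=\xi+\delta/(x_2-x_1)$, and

$$
a_1=\tfrac12+\tfrac32s+o(s),\qquad b_1=-\tfrac12+\tfrac32s+o(s),\qquad b_2=\tfrac12+\tfrac32s+o(s).
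$$

The linearization of (1) therefore contains the closed subsystem

$$
\dot\xi=\tfrac k2(\xi+3\delta),\qquad \dot\delta=-3k'(\xi+\delta).
$$

Its trace is $k/2-3k'$. For $k>6k'$, some eigenvalue has positive real part, so $z^*$ is unstable [11, Theorem 4.7].

Next, we show that $k=0$ must be excluded. Take $d=2$, $k'>0$, and $\rho(y)$ proportional to $\max(|y_1|-1,0)\,e^{-\|y\|^2}$. Let $m=\int|y_1|\rho\,\mathrm dy$. A state with $x_2=-x_1=(m,0)$ and $\delta=m$ is an equilibrium. Its regions meet on the line $y_1=\frac12$, where $\rho$ vanishes, so $H=\frac12I$.

Now perturb the positions to $x_2=-x_1=(m,\varepsilon)$ with $\varepsilon\ne0$, where they remain because $k=0$. Then $\mathcal V_1=\{y\mid 2x_2^\top y\le\delta\}$. For $\delta>0$, symmetry shows that $a_1-\frac12$ is the mass of the tilted strip $0<2x_2^\top y\le\delta$, which is positive. Since $\dot\delta=k'(1-2a_1)$, the value of $\delta$ decreases from $m$ toward $0$ however small $\varepsilon$ is. The equilibrium is therefore unstable.

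## V. Conclusion

We have given a direct proof of the stability criterion of Inoue, Ito, and Yoshida, with the Hessian misprint corrected, for a positive position gain and under the regularity of Assumption 1. Weighting the position errors by the current masses cancels the state-dependent factor in the control law, and a single use of the transport formula then shows that the Lyapunov function does not increase. The same computation gives local convergence of the positions when both gains are positive, and the quadratic form (4) gives an explicit stability condition in every dimension.
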